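**MATHEMATICS**

Claude

*Autonomous unpublished manuscript*

# TYPICAL DUALITY GAPS IN FUNCTIONAL SPACES AND A CHARACTERIZATION OF HILBERT SPACE

This paper asks in which functional spaces the duality relation of convex programming holds for a typical constraint operator. We consider separable rearrangement-invariant spaces on $[0,1]$, scalar or vector-valued, whose scalar space has $\ell^2$ as a subspace and as a quotient. This includes all those lying between $L^r$ and $L^s$, $1<s\le r<\infty$. In this class the answer is Hilbert space alone. In every other such space there is a problem with a fixed linear objective and fixed sets whose primal value is $0$ and whose dual value is $1$ for a dense $G_\delta$ set of constraint operators. In particular, a separable Banach space $Z$ is isomorphic to a Hilbert space if and only if duality is typical in $L^2([0,1];Z)$.

Gol'shtein (¹) derived duality from assumptions of two kinds, compactness and a generalized Slater condition. In finite dimensions such regularity is known to be typical: see (²,³) for conic duality and (⁴,⁵) for the closedness of linear images. The classical infinite-dimensional gaps of Kretschmer and Gale (⁶,⁷) use specially chosen operators. The contribution of this paper is to show that, in the class above, any failure of Hilbert structure makes gaps typical. The opposite implication is much shorter, and we prove it to complete the equivalence.

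**1.** Let $E$, $E_1$ be real Banach spaces, $G\subset E$ a nonempty convex set and $G_1\subset E_1$ a convex cone. Let $f:G\to\mathbb R$ be concave and let $\Phi:G\to E_1$ be concave relative to $G_1$. For $A$ in the space $L(E,E_1)$ of bounded operators, taken with the norm topology, consider the problem

$$f(x)\to\sup,\qquad \Phi(x)+Ax\in G_1,\qquad x\in G. \tag{1}$$

Its value is denoted by $v(A)$, with $v(A)=-\infty$ if there is no feasible point. The dual value is

$$\tilde v(A)=\inf_{\lambda\in G_1^*}\psi(\lambda),\qquad \psi(\lambda)=\sup_{x\in G}\,[f(x)+\lambda(\Phi(x)+Ax)], \tag{2}$$

where $G_1^*$ consists of the continuous functionals that are nonnegative on $G_1$. Always $v(A)\le\tilde v(A)$. The **duality relation** is

$$v(A)=\tilde v(A). \tag{3}$$

We call the problem **closed** if $G$ and $G_1$ are closed, $\Phi$ is continuous and $f$ is upper semicontinuous.

For the standard properties of rearrangement-invariant (r.i.) spaces we refer to (⁸). If $X$ is an r.i. space on $[0,1]$, then $X(Z)$ is the space of strongly measurable functions $x:[0,1]\to Z$ with $\|x(\cdot)\|_Z\in X$. The equality $X=L^2$ is understood up to equivalence of norms. Hilbert norms are written $|\cdot|$, and $B$ is the closed unit ball of the space at hand.

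**Theorem 1.** *Let $X$ be a separable r.i. space on $[0,1]$ having a subspace and a quotient isomorphic to $\ell^2$. Let $Z\ne\{0\}$ be a separable Banach space, and let $E=E_1=X(Z)$. The following are equivalent:*

*a) $X=L^2$, and $Z$ is isomorphic to a Hilbert space;*

*b) for every closed problem, (3) holds on an open dense set of operators $A$;*

*c) for every closed problem, (3) holds on a set of operators $A$ of the second category.*

*If a) fails, there is a closed problem with $\Phi=0$ and continuous linear $f$ such that $v(A)=0$ and $\tilde v(A)=1$ for all $A$ in a dense $G_\delta$ subset of $L(E,E)$.*

If $L^r\subset X\subset L^s$ with $1<s\le r<\infty$, the Rademacher functions span a complemented copy of $\ell^2$ in $X$, by Khintchine's inequality. The theorem therefore covers the Lorentz spaces $L^{p,q}$ with $1<p<\infty$, $1\le q<\infty$, and all reflexive Orlicz spaces on $[0,1]$. It also covers $L^1$. We do not settle the case of r.i. spaces that fail the hypothesis on $\ell^2$. The cones in the last assertion are constructed for the purpose, and nothing is asserted about the cone of nonnegative functions.

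For $L^p$ the negative assertion follows quickly from Section 2 and the difference between $\ell^p$ and $\ell^2$. That route is closed for an arbitrary $Z$, and already for $X=L^2\log L$, which has no subspace or quotient isomorphic to $\ell^p$ with $p\ne2$. Sections 3–5 supply a different obstruction.

**2.** Closed convex cones $K\subset E$, $C\subset E_1$ will be called **comparable** if some $A\in L(E,E_1)$ satisfies one of the conditions

$$AK-C=E_1, \tag{4}$$

$$\operatorname{dist}(Ax,C)\ge\delta\|x\|\quad(x\in K)\quad\text{for some }\delta>0. \tag{5}$$

Otherwise they are **incomparable**. Incomparability persists when $E$ is enlarged. It also persists when $E_1$ is replaced by a space of which it is a quotient, and $C$ by its preimage.

Put $D_A=AK-C$ and $D_{A,n}=A(K\cap nB)-C$. Suppose that $D_A$ is dense and that some $\overline{D_{A,n}}$ has an interior point $y$. Adding an element of $D_A$ close to $-y$, we see that some $\overline{D_{A,m}}$ is a neighbourhood of zero. Since $K$ and $C$ are closed, successive approximation as in the open mapping theorem then gives (4).

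Conversely, by Baire's theorem, (4) implies that some $\overline{D_{A,m}}$ is a neighbourhood of zero. Hence, for some $\delta>0$,

$$\sup_{x\in K\cap B}|\lambda(Ax)|\ge\delta\|\lambda\|\qquad(\lambda\in C^*). \tag{6}$$

By the Hahn–Banach theorem, (5) implies

$$\sup_{\lambda\in C^*\cap B}|\lambda(Ax)|\ge\delta\|x\|\qquad(x\in K). \tag{7}$$

**Theorem 2.** *Let $E_1$ be separable and let $K\subset E$, $C\subset E_1$ be incomparable. Suppose that $f\in E^*$ vanishes on $K$ and that $f(x_0)=1$. For $G=K+[0,1]x_0$, $G_1=C$, $\Phi=0$, we have $v(A)=0$ and $\tilde v(A)=1$ on a dense $G_\delta$ set of operators.*

**Proof.** Fix $y\in E_1$ and $\varepsilon>0$. The set of $A$ with $\operatorname{dist}(y,D_A)<\varepsilon$ is open. To see that it is dense, take any $A$ and $\delta>0$. Since (5) fails, there are a unit vector $x\in K$ and $c\in C$ with $\|Ax-c\|<\delta$. Choose $\zeta\in E^*$ with $\|\zeta\|=\zeta(x)=1$, and put

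$$A'=A+\zeta(\cdot)(c-Ax+\delta y).$$

Then $\|A'-A\|\le\delta(1+\|y\|)$ and $A'x-c=\delta y$, so $y\in D_{A'}$. By separability, $D_A$ is dense for all $A$ in a dense $G_\delta$ set.

The set $\mathcal N_n=\{A:-Ax_0\in\overline{D_{A,n}}\}$ is closed. If it had interior, we could choose an interior point $A$ with $D_A$ dense. Adding $f(\cdot)y$ to $A$ moves $Ax_0$ by $y$ and leaves $D_{A,n}$ unchanged. Thus $\overline{D_{A,n}}$ would have interior, and (4) would follow. Each $\mathcal N_n$ is therefore nowhere dense.

Consequently, on a dense $G_\delta$ set, $D_A$ is dense and does not contain $-Ax_0$. Take such an $A$. The point $0$ is feasible, and no point $k+tx_0$ with $k\in K$, $t>0$ is feasible. Hence $v(A)=0$. If $\lambda\in C^*$ and $\psi(\lambda)<\infty$, then $\lambda\le0$ on $D_A$, so $\lambda=0$. Hence $\tilde v(A)=\psi(0)=1$. ∎

**3.** Let $\xi_1,\xi_2,\dots$ be symmetric random vectors in a Banach space. Suppose that each takes finitely many values and that all values lie in one closed hyperplane through zero. A **selection** is a choice of one value $x_i$ of each $\xi_i$. We call $(\xi_i)$ a **diffuse array** if there are $\gamma\ge1$ and $\eta_i\to0$ such that

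$$\gamma^{-1}|a|\le\Big\|\sum a_ix_i\Big\|\le\gamma|a| \tag{8}$$

for every selection and every $a\in\ell^2$, while

$$\mathbb E\,|T\xi_i|^2\le\eta_i^2\|T\|^2 \tag{9}$$

for every operator $T$ from the whole space into a Hilbert space. Thus each selection is Hilbertian, but no operator into Hilbert space is bounded below on all selections.

**Theorem 3.** *If $E$ and $E_1$ are reflexive, and both $E$ and $E_1^*$ contain diffuse arrays, then there are incomparable cones $K\subset E$, $C\subset E_1$.*

The proof uses finite sets that look Hilbertian when a bounded number of their convex combinations are inspected. In their construction the preceding choices determine the next index, a device going back to Maurey and Rosenthal (⁹). The sampling step is Maurey's empirical method (¹⁰).

**Lemma 1.** *Given a diffuse array, positive integers $k,i_0$ and $\varepsilon>0$, there are a finite set $J$ of indices exceeding $i_0$ and a finite nonempty set $W$ in the span of the values of the array such that:*

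*a) $\gamma^{-1}\le\|w\|\le\gamma$ for $w\in W$;*

*b) $\min_{w\in W}|Tw|\le\varepsilon\|T\|$ for every operator $T$ into a Hilbert space;*

*c) for any $k$ points of $\operatorname{conv}W$ there is one selection such that all these points lie within $\varepsilon$ of $\operatorname{span}\{x_i:i\in J\}$.*

**Proof.** Build a finite rooted tree of height $h$, level by level. Each nonterminal vertex receives a new index $i>i_0$ with $\eta_i\le\varepsilon$, and has one outgoing edge for each value of $\xi_i$. Let $J$ be the set of indices used. To a branch whose edges carry the values $y_1,\dots,y_h$ assign

$$w=h^{-1/2}(y_1+\dots+y_h),$$

and let $W$ be the set of these vectors. Then a) follows from (8).

Descend the tree at random, using at each vertex the law of its random vector. By symmetry the $Ty_s$ are martingale differences. So (9) gives $\mathbb E|Tw|^2\le\varepsilon^2\|T\|^2$, which proves b).

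Now take any $m$ branches. From each of them delete the edges issuing from the vertices where it parts from another of the $m$ branches. There are fewer than $m$ such vertices on a branch, so its vector changes by at most $\gamma\sqrt{m/h}$. At most one edge now remains at each vertex. The shortened vectors are therefore combinations of a single selection, with coefficient vectors of Euclidean norm at most $1$.

Write $u\in\operatorname{conv}W$ as the mean of a random element of $W$, and let $w_1,\dots,w_j$ be independent copies of that element. Symmetrization by random signs and the preceding paragraph give

$$\mathbb E\Big\|u-\frac1j\sum w_l\Big\|\le2\,\mathbb E\Big\|\frac1j\sum\pm w_l\Big\|\le2\gamma\big(j^{-1/2}+\sqrt{j/h}\,\big).$$

Approximate each of the $k$ given points by such an average, and shorten the $kj$ branches involved together. The total error is at most $2\gamma j^{-1/2}+3\gamma\sqrt{kj/h}$. Choosing first $j$ and then $h$ large proves c). ∎

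**Proof of Theorem 3.** Take a common $\gamma$ for the two arrays. There is a constant $d(k)\ge1$ with the following property: a finite-dimensional normed space containing a subspace of codimension at most $k$ that is $\gamma^2$-isomorphic to a Euclidean space is itself $d(k)$-isomorphic to one. Indeed, that subspace is complemented with a constant depending only on $k$.

Choose sets $W_n$ successively by Lemma 1, in $E$ for odd $n$ and in $E_1^*$ for even $n$. Use disjoint index sets and the parameters

$$k_n=1+\sum_{m<n}\operatorname{card}W_m,\qquad \varepsilon_n=\frac{2^{-n}}{n\,d(k_n)}.$$

Let $e\in E$, $e'\in E_1^*$ be unit vectors at distance $1$ from the hyperplanes containing the arrays. Let $K$ be the closed convex cone generated by the vectors $w+e/n$ with $w\in W_n$ and $n$ odd. Let $M$ be generated in the same way by the vectors $w+e'/n$ with $w\in W_n$ and $n$ even. By reflexivity $M=C^*$ for a closed convex cone $C\subset E_1$.

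Suppose that (7) holds; we may assume $\|A\|\le1$. Fix an odd $n\ge2\gamma$. For $w\in W_n$ we have $\|w+e/n\|\ge1/(2\gamma)$. Hence there is a finite nonnegative combination $\lambda_w$ of generators of $M$ with

$$\|\lambda_w\|\le1,\qquad|\lambda_w(Aw)|\ge\frac{\delta}{4\gamma}-\frac1n. \tag{10}$$

Write

$$\lambda_w=\sum_{m\text{ even}}t_{w,m}(m\,u_{w,m}+e'),\qquad t_{w,m}\ge0,\quad u_{w,m}\in\operatorname{conv}W_m.$$

The distance of $\lambda_w$ from the hyperplane is $\sum_mt_{w,m}$, so this sum is at most $1$.

For each $m>n$ that occurs, apply Lemma 1 c) to the points $u_{w,m}$, $w\in W_n$, of which there are at most $k_m$. Let $Y$ be spanned by the finite selections so obtained, by $e'$, and by the sets $W_m$ with even $m<n$. Every $\lambda_w$ lies within $\sup_{m>n}m\varepsilon_m\le2^{-n}$ of $Y$. The selections have disjoint index sets, so together they satisfy (8). The other generators number at most $k_n$. Hence $Y$, and also $Y^*$, is $d(k_n)$-isomorphic to a Euclidean space.

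The operator $T:E\to Y^*$ given by $(Tx)(\lambda)=\lambda(Ax)$ has norm at most $1$. By Lemma 1 b), some $w\in W_n$ satisfies $\|Tw\|\le d(k_n)\varepsilon_n\le2^{-n}$. For this $w$,

$$|\lambda_w(Aw)|\le(2+\gamma)2^{-n},$$

which contradicts (10) for large $n$. The same argument with the two spaces interchanged and $n$ even excludes (6). ∎

**4.** We first apply Theorem 3 to vector-valued functions.

**Theorem 4.** *If $Z$ is not isomorphic to a Hilbert space, then there are incomparable cones for $E=E_1=L^2(Z)$.*

**Proof.** The quadratic forms $q$ on $Z$ with $0\le q(z)\le\|z\|^2$ form a convex set, compact under pointwise convergence. Fix $i\ge1$. None of these forms is at least $i^{-2}$ on the whole unit sphere, since it would define an equivalent Hilbert norm. By compactness there are finitely many unit vectors $z_l$ with $\min_lq(z_l)<i^{-2}$ for every $q$. Separation in a finite-dimensional space gives probabilities $p_l$ with $\sum p_lq(z_l)\le i^{-2}$ for every $q$.

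Let $\xi_i$ take the values $\pm z_l$ with probabilities $p_l/2$, and let $V_i$ be their span. Let $V_0$ be a line in $Z$. Placing $\xi_i$ in the $i$-th coordinate gives a diffuse array in the reflexive subspace $(\bigoplus_{i\ge0}V_i)_2$ of $\ell^2(Z)$.

The same construction in $Z^*$ gives a diffuse array in $(\bigoplus V_i')_2$, where the $V_i'\subset Z^*$ are finite-dimensional. This space is the dual of a reflexive quotient of $\ell^2(Z)$. Since $\ell^2(Z)$ is complemented in $L^2(Z)$, Theorem 3 and the persistence of incomparability finish the proof. ∎

**5.** In an r.i. space no $\ell^2$-sum is given in advance. We shall extract the required structure from the assumption that all cones are comparable.

**Theorem 5.** *Let $X\ne L^2$ be a separable r.i. space on $[0,1]$ having $\ell^2$ as a subspace and as a quotient. Then there are incomparable cones for $E=E_1=X$.*

Assume throughout this section that there are none. A nonreflexive Banach lattice has a sublattice isomorphic to $c_0$ or $\ell^1$, and in the separable case such a sublattice is complemented (⁸,¹¹). No operator from $\ell^2$ into $c_0$ or $\ell^1$ is surjective or bounded below. So $K=\ell^2$ and $C=\{0\}$ would give an incomparable pair. Hence $X$ is reflexive.

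Let $U$ stand for either $X$ or $X^*$. Both are r.i. spaces different from $L^2$, with absolutely continuous norms, paired by $\langle x,g\rangle=\int xg$. They have the following property:

**(P)** *Every infinite-dimensional closed subspace of $U$ is mapped onto $\ell^2$ by some operator $U\to\ell^2$.*

Indeed, a subspace $Y\subset X$ is comparable with $\{0\}\subset\ell^2$. So some operator $X\to\ell^2$ is surjective or bounded below on $Y$. In the second case compose it with the orthogonal projection onto the image of $Y$. For $Y\subset X^*$, compare $K=\ell^2$ with the annihilator of $Y$ in $X$ and pass to adjoints.

We also use the Kadec–Pełczyński argument (¹²): a sequence in $U$ tending to zero in measure has a subsequence that differs from its restrictions to disjoint sets by arbitrarily small summable errors. We write $\|\cdot\|_2$ for the norm of $L^2$, and $\|g\|_Y$ for the norm of $g$ as a functional on a subspace $Y$.

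**Lemma 2.** *Let $f_n\ge0$ be disjoint nonzero functions in $U$, with closed span $Y$. There are $c>0$, successive finite sets of integers $I_k$, and functions $g_k\ge0$ in $U^*$ supported in $\Omega_k=\bigcup_{n\in I_k}\operatorname{supp}f_n$, such that*

$$c|a|\le\Big\|\sum a_kg_k\Big\|_Y\le\Big\|\sum a_kg_k\Big\|\le|a|. \tag{11}$$

**Proof.** Take a contraction $T:U\to\ell^2$ with $TY=\ell^2$, and put $\varphi_k=T^*e_k$. Then $\|\sum a_k\varphi_k\|_Y\ge2c|a|$ for some $c>0$. The sequence $\varphi_k$ is weakly null and the norm of $U^*$ is absolutely continuous. A gliding hump argument therefore gives a subsequence and sets $I_k$ with $\|\varphi_k-1_{\Omega_k}\varphi_k\|_Y\le c2^{-k}$.

The functions $1_{\Omega_k}\varphi_k$ thus satisfy the lower bound in (11). The upper bound follows by averaging over independent signs $\sigma_k$:

$$\sum a_k1_{\Omega_k}\varphi_k=\mathbb E\Big[\Big(\sum\sigma_l1_{\Omega_l}\Big)\Big(\sum\sigma_ka_k\varphi_k\Big)\Big].$$

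Put $g_k=1_{\Omega_k}|\varphi_k|$. The upper bound is unchanged. The lower bound persists because, together with $y$, the unit ball of $Y$ contains $\sum\operatorname{sign}(a_k)1_{\Omega_k}|y|$. ∎

**Lemma 3.** *The space $U$ contains a disjoint sequence $(u_k)$ equivalent to the unit basis of $\ell^2$. If $U\subset L^2$, it can be chosen with $\|u_k\|_2\to0$.*

**Proof.** The first assertion is Lemma 2 applied to $U^*$. For the second, rescale the norm so that $\|x\|_2\le\|x\|$, and suppose that no such sequence exists.

Since $U\ne L^2$, there are disjoint unit vectors $f_n\ge0$ with $\sum\|f_n\|_2<\infty$. Take $Y,c,g_k$ from Lemma 2, and define $\Gamma:\ell^2\to U^*$ by $\Gamma a=\sum a_kg_k$. If $g$ is supported in $\bigcup_{n\ge N}\operatorname{supp}f_n$, then

$$\|g\|_Y\le\|g\|_2\sum_{n\ge N}\|f_n\|_2. \tag{12}$$

A **block sequence** will mean a sequence of nonnegative unit vectors of $\ell^2$ with successive finite supports. For each countable ordinal $\alpha$ we construct a block sequence $b^\alpha=(b^\alpha_k)$, a measurable set $P_\alpha\subset[0,1]$, a contraction $S_\alpha:\ell^2\to U$ and a number $\varepsilon_\alpha>0$ such that:

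(i) for $\beta<\alpha$, all but finitely many terms of $b^\alpha$ lie in the span of $b^\beta$;

(ii) $S_\alpha b_k^\alpha$ is supported in $P_\alpha\cap\operatorname{supp}\Gamma b_k^\alpha$, and $\langle S_\alpha b_k^\alpha,\Gamma b_k^\alpha\rangle\ge\varepsilon_\alpha$;

(iii) $\sup_k\|1_{P_\alpha}\Gamma b_k^\alpha\|_2<\infty$;

(iv) for $\beta<\alpha$, the set $P_\alpha\cap P_\beta$ meets only finitely many of the sets $\operatorname{supp}g_k$.

*Construction.* List the predecessors of $\alpha$ as $\beta_1,\beta_2,\dots$, with repetitions if necessary. Put $R_m=P_{\beta_1}\cup\dots\cup P_{\beta_m}$. By (i), every sufficiently late term of $b^{\max(\beta_1,\dots,\beta_m)}$ lies in the span of each of $b^{\beta_1},\dots,b^{\beta_m}$. By (iii) and (12), we can choose such terms $d_m$ to form a block sequence with

$$\|1_{R_m}\Gamma d_m\|_Y\le c2^{-m-1}.$$

For $\alpha=0$ take $d_m=e_m$ and $R_m=\emptyset$. The disjoint functions $g_m'=(1-1_{R_m})\Gamma d_m$ satisfy

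$$\tfrac c2|a|\le\Big\|\sum a_mg_m'\Big\|\le|a|.$$

Apply Lemma 2 to them in $U^*$. We obtain successive sets $I_k'$ and functions $h_k\ge0$ in $U$, supported in $\bigcup_{m\in I_k'}\operatorname{supp}g_m'$, with $\|\sum a_kh_k\|\le|a|$. The norms of the $h_k$ as functionals on the span of $(g_m')$ are bounded below. Consequently there are $\varepsilon_\alpha>0$ and nonnegative unit vectors $b_k\in\operatorname{span}\{d_m:m\in I_k'\}$ with

$$2\varepsilon_\alpha\le\langle h_k,\Gamma b_k\rangle\le1.$$

For $L\ge1$, let $h_{k,L}$ be the restriction of $h_k$ to the set $\{\Gamma b_k>Lh_k\}$. Then $\|h_{k,L}\|_2^2\le1/L$. Suppose that for every $L$ there were infinitely many $k$ with $\langle h_{k,L},\Gamma b_k\rangle\ge\varepsilon_\alpha$. A diagonal sequence $h_{k(L),L}$ would then be disjoint, would tend to zero in $L^2$, and would satisfy the upper $\ell^2$ estimate. Pairing with the $\Gamma b_{k(L)}$ would give the lower estimate. This is excluded by our supposition.

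Hence, for some $L$ and after discarding finitely many $k$, the sets $C_k=\{0<\Gamma b_k\le Lh_k\}$ satisfy $\langle1_{C_k}h_k,\Gamma b_k\rangle\ge\varepsilon_\alpha$. Put

$$b^\alpha=(b_k),\qquad P_\alpha=\bigcup_kC_k,\qquad S_\alpha a=\sum_k(a,b_k)\,1_{C_k}h_k.$$

Properties (i) and (ii) hold by construction, and the supremum in (iii) is at most $L$. Finally, $C_k$ misses $P_{\beta_i}$ as soon as $\min I_k'\ge i$, which gives (iv).

*Passage to one operator.* Choose $\varepsilon>0$ such that $\Lambda=\{\alpha:\varepsilon_\alpha\ge\varepsilon\}$ is uncountable. The contractions $\ell^2\to U$, with the strong operator topology, form a separable completely metrizable space. After removing countably many indices from $\Lambda$, every neighbourhood of any $S_\alpha$, $\alpha\in\Lambda$, contains $S_\beta$ for uncountably many $\beta\in\Lambda$.

Let $\mathcal S$ be the closed convex hull of the remaining operators. For every $N_0$, the averages

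$$S=N^{-1}(S_{\alpha_1}+\dots+S_{\alpha_N}),\qquad N\ge N_0,$$

with distinct $\alpha_i\in\Lambda$ are dense in $\mathcal S$. Indeed, in a rational convex combination the repeated operators can be replaced by nearby ones with distinct indices.

For such an average, let $b$ be a sufficiently late term of $b^{\max\alpha_i}$. By (i) and (ii), $\langle Sb,\Gamma b\rangle\ge\varepsilon$. By (ii) and (iv), the functions $S_{\alpha_i}b$ are disjoint, so $\|Sb\|_2\le N^{-1/2}$.

Let $\mathcal O_r$ consist of those $S\in\mathcal S$ for which some unit vector $b$, with finite support beyond $r$, satisfies

$$\langle Sb,\Gamma b\rangle>\varepsilon/2,\qquad\|Sb\|_2<1/r.$$

This set is open in $\mathcal S$, and we have just shown that it is dense. By Baire's theorem there are one contraction $S$ and an orthonormal sequence $(b_r)$ with $\langle Sb_r,\Gamma b_r\rangle>\varepsilon/2$ and $\|Sb_r\|_2\to0$.

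The sequence $(Sb_r)$ satisfies the upper $\ell^2$ estimate. The vectors $\Gamma^*Sb_r\in\ell^2$ are weakly null and bounded away from zero. So a subsequence of them, and with it the corresponding subsequence of $(Sb_r)$, satisfies a lower $\ell^2$ estimate. The Kadec–Pełczyński argument now gives the disjoint sequence whose existence we had denied. ∎

**Proof of Theorem 5.** By Theorem 3, it suffices to find a diffuse array in each of the two spaces $U$.

Take $(u_k)$ from Lemma 3. After a small perturbation, the $u_k$ are nonnegative simple functions whose level sets have dyadic rational measures. Let $u_k^*$ denote the decreasing rearrangement. Given $\delta>0$, pass to a subsequence for which

$$\|u_k^*1_{[0,\tau_k]}\|\le\delta2^{-k},\qquad\tau_k=\sum_{l>k}\operatorname{mes}\operatorname{supp}u_l.$$

Let $x_k$ be any functions whose moduli are equimeasurable with $u_k$. Removing from each $x_k$ the supports of the later ones makes them disjoint, and changes $x_k$ by at most $\delta2^{-k}$. Remove equimeasurable pieces from the $u_k$. Rearrangement invariance then gives

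$$\Big|\,\Big\|\sum a_kx_k\Big\|-\Big\|\sum a_ku_k\Big\|\,\Big|\le2\delta|a|.$$

For small $\delta$, all such sequences $(x_k)$ therefore satisfy (8) with one constant.

Fix $k$ and divide $[0,1]$ into $n$ equal intervals $\Delta_l$, where $n$ is a large power of $2$. Then $u_k$ is equimeasurable with a function $\sum c_l1_{\Delta_l}$. Let $\chi_l$ equal $1$ and $-1$ on the two halves of $\Delta_l$, and $0$ elsewhere. Put

$$\xi_k=\sum_l\sigma_lc_{\pi(l)}\chi_l,$$

with independent uniform signs $\sigma_l$ and an independent uniform permutation $\pi$. All values of $\xi_k$ have integral zero, so they lie in a fixed hyperplane. For an operator $T$ into a Hilbert space,

$$\mathbb E|T\xi_k|^2=\|u_k\|_2^2\sum_l|T\chi_l|^2.$$

The same computation for any step function $x$ on this partition gives $\|x\|_2^2\sum|T\chi_l|^2\le\|T\|^2\|x\|^2$. Thus (9) holds with $\eta_k=\kappa_n\|u_k\|_2$, where $\kappa_n$ is the minimum of $\|x\|/\|x\|_2$ over the nonzero step functions on the partition.

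If $U\subset L^2$, then $\eta_k\to0$, because $\kappa_n\le\|1\|$ and $\|u_k\|_2\to0$. If $U\not\subset L^2$, then $\kappa_n\to0$, because the dyadic step functions are dense in $U$. In that case choose $n=n(k)$ with $\eta_k\le1/k$. ∎

**6.** It remains to treat Hilbert space. We show that a typical operator falls under one of two classical regularity conditions (¹³,¹⁴), which correspond to the two kinds of assumptions in (¹).

**Theorem 6.** *Let $E,E_1$ be separable Hilbert spaces, let $G,G_1$ be closed, and let $\Phi$ be continuous. There is an open dense set of operators $A$ on which (3) holds for every concave upper semicontinuous $f:G\to\mathbb R$.*

**Proof.** The set $Q=\{(x,u):x\in G,\ \Phi(x)-u\in G_1\}$ is closed and convex. Put $T_A(x,u)=Ax+u$ and

$$p(b)=\sup\{f(x):(x,u)\in Q,\ T_A(x,u)=b\}.$$

Then $p$ is concave, $v(A)=p(0)$, and $\tilde v(A)=\inf_{\lambda\in E_1^*}\sup_b[p(b)+\lambda(b)]$. Consider the conditions:

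(I) $|T_Az|\ge\delta|z|-1/\delta$ on $Q$, for some $\delta>0$;

(II) $T_A(Q\cap RB)$ is a neighbourhood of zero, for some $R$.

Condition (I) is open in $A$. So is (II): by weak compactness, it says that $\sup_{z\in Q\cap RB}\lambda(T_Az)$ has a positive lower bound over the unit functionals $\lambda$.

Under (I), weak compactness makes $p$ proper and upper semicontinuous, and (3) is the Fenchel–Moreau theorem. Under (II), the closed sets $T_A\{(x,u)\in Q\cap RB:f(x)\ge-n\}$ cover a ball about zero, so one of them has interior. Then either $p(0)=+\infty$, or $p$ is continuous at $0$ and has a supergradient there. In both cases (3) holds.

Suppose now that (I) and (II) both fail throughout a nonempty open set $\mathcal U$. Fix $z_0\in Q$. We claim that for $A\in\mathcal U$ no weakly null sequence of unit vectors $w_n=(x_n,u_n)$ satisfies

$$T_Aw_n\to0,\qquad z_0+r_nw_n\in Q,\qquad r_n\to\infty. \tag{13}$$

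Suppose that one does. The $x_n$ are then weakly null and eventually bounded away from zero. Passing to a subsequence, we may assume that $(x_n)$ is equivalent to an orthonormal sequence and that $\sum(|T_Aw_n|+1/r_n)<\infty$. Choose an operator $J:E\to\ell^2$ with $Jx_n=e_n$, and an operator $\Pi:\ell^2\to E_1$ mapping the unit ball onto the unit ball. Define $V_N$ on $\ell^2$ by

$$V_Ne_n=0\ \ (n\le N),\qquad V_Ne_{N+2k-1}=e_k,\qquad V_Ne_{N+2k}=-e_k.$$

Fix $\varepsilon>0$ so small that $A'=A+\varepsilon\Pi V_NJ\in\mathcal U$ for all $N$. Choose $\rho$ with $\varepsilon\rho\ge2+\sup_N|T_{A'}z_0|$, and then $N$ with $\rho\sum_{n>N}(|T_Aw_n|+1/r_n)\le1$.

Let $a\ge0$ have finite support beyond $N$, with $|a|\le\rho$. The points $z=z_0+\sum a_nw_n$ form a bounded subset of $Q$, and

$$|T_{A'}z-\varepsilon\Pi V_Na|\le\varepsilon\rho-1.$$

The vectors $\varepsilon\Pi V_Na$ are dense in the ball of radius $\varepsilon\rho$. Hence $\sup_z\lambda(T_{A'}z)\ge1$ for every unit $\lambda$, so $A'$ satisfies (II). This contradiction proves the claim.

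Let $K$ be the recession cone of $Q$, and put $N_A=K\cap\ker T_A$. For $A\in\mathcal U$, the failure of (I) supplies unit vectors satisfying (13). Their weak cluster points lie in $N_A$ and are nonzero by the claim. Thus $N_A\ne\{0\}$. The claim also shows that the subspace $N_A\cap(-N_A)$ is finite-dimensional. By Baire's theorem, the failure of (II) gives $T_AK\ne E_1$.

Choose $A\in\mathcal U$ minimizing $\dim(N_A\cap(-N_A))$, and take $y\notin T_AK$. For $\zeta\in E^*$ and small $t>0$, put $A_t=A-t\zeta(\cdot)y\in\mathcal U$. If $(x,u)\in N_{A_t}$, then $T_A(x,u)=t\zeta(x)y$, and therefore

$$\zeta(x)\le0. \tag{14}$$

It follows that $N_{A_t}\cap(-N_{A_t})$ lies in the part of $N_A\cap(-N_A)$ where $\zeta(x)=0$. Since $\zeta$ is arbitrary, minimality forces $N_A\cap(-N_A)=\{0\}$.

The set $\{x:(x,-Ax)\in K\}$ is thus a closed pointed cone in a separable space. Choose $\zeta$ strictly positive on its nonzero elements. By the claim, unit vectors of $N_{A_t}$ have a nonzero weak cluster point in $N_A$ as $t\to0$. That point satisfies (14), a contradiction. ∎

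**Proof of Theorem 1.** Theorem 6 gives a) ⇒ b), and b) ⇒ c) is Baire's theorem.

Suppose that a) fails. If $X\ne L^2$, use Theorem 5 and the fact that $X$ is complemented in $X(Z)$. Otherwise use Theorem 4. In both cases there are incomparable cones $K,C\subset E$. Splitting $[0,1]$ into halves gives an isomorphism $E\cong E\oplus E$, so $K$ may be placed in a proper closed subspace of $E$. Theorem 2 now gives the last assertion of Theorem 1, and in particular the failure of c). ∎

**7.** The same alternative governs the fractional-convex problems of (¹). Let $G_2$ be a convex cone in a Banach space $E_2$, with $G_2^*\ne\{0\}$. Let $\Phi_1,\Phi_2:G\to E_2$ be continuous, with $\Phi_1$ concave and $\Phi_2$ convex relative to $G_2$. Assume that $\mu(\Phi_2(x))\ge\rho\|\mu\|$ for all $\mu\in G_2^*$ and $x\in G$, where $\rho>0$. In (1) take

$$f(x)=\inf_{\mu\in G_2^*,\ \|\mu\|=1}\frac{\mu(\Phi_1(x))}{\mu(\Phi_2(x))},$$

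and replace (2) by

$$\tilde v(A)=\inf_{\substack{\mu\in G_2^*,\ \|\mu\|=1\\ \lambda\in G_1^*}}\ \sup_{x\in G}\frac{\mu(\Phi_1(x))+\lambda(\Phi(x)+Ax)}{\mu(\Phi_2(x))}. \tag{15}$$

**Theorem 7.** *Under the assumptions of Theorem 6, and for $A$ in the same open dense set, relation (3) holds for every such fractional-convex problem with $v(A)\ge0$.*

**Proof.** The inequality $v(A)\le\tilde v(A)$ is immediate, so we may assume $v(A)<\infty$. Take $t>v(A)$ and $x_0\in G$. The set $M=\{\mu\in G_2^*:\mu(\Phi_2(x_0))=1\}$ is convex and weak* compact. The function

$$g(x)=\min_{\mu\in M}\mu(\Phi_1(x)-t\Phi_2(x))$$

is concave and continuous. At feasible points it is at most $-(t-v(A))\rho/\|\Phi_2(x_0)\|<0$. By Theorem 6, some $\lambda\in G_1^*$ satisfies $g(x)+\lambda(\Phi(x)+Ax)\le0$ on $G$.

Fan's minimax theorem (¹⁵) allows the interchange of $\sup_x$ and $\min_\mu$ for a function that is concave in $x$ and continuous and affine in $\mu$ on a compact convex set. It gives one $\mu\in M$ with

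$$\mu(\Phi_1(x)-t\Phi_2(x))+\lambda(\Phi(x)+Ax)\le0\qquad(x\in G).$$

Dividing $\mu$ and $\lambda$ by $\|\mu\|$, we obtain $\tilde v(A)\le t$. ∎

For $E_2=\mathbb R$, $G_2=\mathbb R_+$ and $\Phi_2=1$, formula (15) reduces to (2). Hence the typical gaps of Theorem 1 are also gaps of fractional-convex problems.

## CITED LITERATURE

1. E. G. Gol'shtein, Dual problems of convex and fractional-convex programming in functional spaces, *Dokl. Akad. Nauk SSSR*, 172 (1967).
2. S. P. Schurr, A. L. Tits, D. P. O'Leary, Universal duality in conic convex optimization, *Math. Program.*, 109 (2007).
3. M. Dür, B. Jargalsaikhan, G. Still, Genericity results in linear conic programming: a tour d'horizon, *Math. Oper. Res.*, 42 (2017).
4. J. M. Borwein, W. B. Moors, Stability of closedness of convex cones under linear mappings, *J. Convex Anal.*, 16, 699–705 (2009).
5. S. T. Dinh, T.-S. Pham, Stability of closedness of closed convex sets under linear mappings, *J. Convex Anal.*, 28, 1281–1291 (2021).
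6. K. S. Kretschmer, Programmes in paired spaces, *Canad. J. Math.*, 13 (1961).
7. C. Zălinescu, On the duality gap and Gale's example in conic linear programming, arXiv:2205.12631.
8. J. Lindenstrauss, L. Tzafriri, *Classical Banach Spaces*, I, II, Springer, 1977, 1979.
9. B. Maurey, H. P. Rosenthal, Normalized weakly null sequence with no unconditional subsequence, *Studia Math.*, 61 (1977).
10. G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'analyse fonctionnelle*, École Polytechnique, 1980–1981.
11. P. Meyer-Nieberg, *Banach Lattices*, Springer, 1991, §§2.3–2.4.
12. M. I. Kadec, A. Pełczyński, Bases, lacunary sequences and complemented subspaces in the spaces $L_p$, *Studia Math.*, 21 (1962).
13. R. T. Rockafellar, *Conjugate Duality and Optimization*, SIAM, 1974.
14. J. Renegar, Some perturbation theory for linear programming, *Math. Program.*, 65 (1994).
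15. K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. USA*, 39 (1953).
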